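\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\G}{\mathcal G}
\newcommand{\Rig}{\mathcal R}
\newcommand{\const}{\mathscr C}
\newcommand{\Sy}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\detp}{\det\nolimits_{+}}
\DeclareMathOperator{\Iss}{Iss}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On $G$-Wishart normalising constants at singular scale matrices\\
and a reversal of Lindley's paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal likelihoods of Gaussian graphical models are ratios of $\G$-Wishart normalising constants, and Roverato's formula for their dependence on the scale matrix is known to fail for general graphs. We ask how the constants behave as the scale matrix becomes singular, which happens under a vague prior when there are fewer observations $N$ than variables $n$. In this note, we relate the resulting pole to the equilibrium stresses of the data and find the limiting posterior over all graphs, for almost all data. With shape parameter $\delta$, the empty graph is selected if $n\delta<N(\delta+N-1)$, as Lindley's paradox predicts. If $n\delta>N(\delta+N-1)$ the paradox reverses, and the limit is supported exactly on the graphs that make the data universally rigid. We further obtain the limiting weights, the rates of convergence, and the least number of edges needed to beat the empty graph. For the sparsest rigid graphs, Roverato's formula becomes exact in the limit once its constant is replaced by an explicit product of gamma functions.
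\end{abstract}

\section{Introduction}

Bayesian comparison of Gaussian graphical models under the conjugate prior \cite{Roverato} rests on the \emph{$\G$-Wishart normalising constant}
\begin{equation}\label{eq:C}
\const_\G(\delta,D):=\int_{\Sy^n_{++}(\G)}\det(K)^{\frac{\delta-2}{2}}e^{-\frac{\tr(KD)}2}\dd K,
\qquad \delta>0,\quad D\in\Sy^n_{++}.
\end{equation}
Here $\G$ is a graph with vertices $v_1,\ldots,v_n$ and $m$ edges, $\Sy^n_{++}$ is the cone of positive definite matrices, and $\Sy^n_{++}(\G)$ consists of its members with zeros at the absent edges of $\G$. Let the columns of $X\in\R^{n\times N}$ be $N$ observations from a model with mean zero, and let $U=XX^\T$ be their scatter matrix. If the prior has shape $\delta$ and scale $\eps D$, the marginal likelihood is
\begin{equation}\label{eq:ml}
p_\eps(X\mid\G)=(2\pi)^{-\frac{nN}2}\,\frac{\const_\G(\delta+N,U+\eps D)}{\const_\G(\delta,\eps D)}.
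\end{equation}

The constant has a closed form for chordal graphs \cite{Dawid}. For other graphs there are Monte Carlo estimates \cite{AKM}, series \cite{ULR} and Fourier integrals \cite{WMK1}. Roverato \cite{Roverato} conjectured that the dependence on the scale matrix is always given by two determinants, those of its PD-completion and of an Isserlis matrix. Wong, Moffa and Kuipers \cite{WMK2} disproved the conjecture, and showed that it is the leading term of an expansion for large $\delta$ at a fixed, positive definite, scale matrix.

We consider the complementary regime, in which the shape is fixed and the scale matrix degenerates. This is what happens in Equation~\eqref{eq:ml} when $N<n$ and $\eps\to0$. The limit can be read as making the prior vague or, equivalently, as keeping the prior and recording the data in ever smaller units. Which graphs does the posterior then select?

By homogeneity,
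\begin{equation}\label{eq:homog}
\const_\G(\delta,\eps D)=\eps^{-\frac{n\delta}2-m}\,\const_\G(\delta,D).
\end{equation}
If $U$ is invertible, each edge therefore costs a factor of order $\eps$ and the empty graph is selected whatever the data say. This is the paradox of Lindley and Bartlett \cite{Lindley,Bartlett}, and the sensitivity of graph selection to the prior scale is well documented \cite{Jones,CS}. If $U$ is singular, the numerator of Equation~\eqref{eq:ml} can diverge too, at a rate which depends on the graph and on the data.

Let $\Rig(X)$ be the set of graphs $\G$ for which $U$ is the only positive semidefinite matrix that agrees with $U$ on the diagonal and on the edges of $\G$. In terms of the rows $x_1,\ldots,x_n\in\R^N$ of $X$, this says that their lengths and their inner products along the edges determine them up to isometry, even among configurations of higher dimension. Such a framework is called \emph{universally rigid}. We write $f\asymp g$ if $f/g$ stays between two positive constants as $\eps\to0$.

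\begin{theorem}\label{thm:main}
Let $2\le N<n$, $\delta>0$ and $D\in\Sy^n_{++}$, and give every graph on $n$ vertices a fixed prior probability $p(\G)>0$. Put
\[
a_0=\frac{n\delta}2,\qquad a_*=\frac{N(\delta+N-1)}2 .
\]
For Lebesgue almost every $X$, the posterior over graphs converges as $\eps\to0$.
\begin{enumerate}
\item[(i)] If $a_0<a_*$, the limit is the point mass at the empty graph. The other graphs have total posterior probability $\asymp\eps^{\min\{1,\,a_*-a_0\}}$.
\item[(ii)] If $a_0>a_*$, the support of the limit is exactly $\Rig(X)$, with probabilities proportional to $p(\G)w_\G$ for the weights $w_\G$ in Equation~\eqref{eq:w}. The other graphs have total posterior probability $\asymp\eps^{\min\{\delta/2,\,a_0-a_*\}}$.
\item[(iii)] If $a_0=a_*$, the support of the limit consists of $\Rig(X)$ and the empty graph.
\end{enumerate}
\end{theorem}

For the customary $\delta=3$, the paradox thus reverses when $n>N(N+2)/3$. With ten observations, $41$ variables suffice.

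The closest precedent we know of concerns discrete Bayesian networks. There the marginal likelihood is explicit, and Steck and Jaakkola \cite{SJ} showed that a vanishing Dirichlet prior can favour edges when some cells are empty. Likewise, any two chordal graphs can be compared using the formula in \cite{Dawid}, and $a_0$ and $a_*$ are the exponents it gives for the empty and complete graphs. The work in Theorem~\ref{thm:main} lies in the non-chordal graphs, whose exponents depend on the data. Rigidity has entered Gaussian graphical models before through the existence of the maximum likelihood estimate \cite{GS,BDGNST}, following \cite{Buhl,Uhler}. That theory decides whether the numerator of Equation~\eqref{eq:ml} stays bounded. We need its rate of growth when it does not, and we are not aware of earlier results on this rate for general graphs.

We first express the rate through three dimensions attached to $\G$ and $U$. We then bound these dimensions for almost all data and deduce Theorem~\ref{thm:main}. Finally, we describe the selected graphs and return to Roverato's formula.

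\section{The normalising constant near a singular matrix}\label{sec:pole}

We begin with some definitions. The space $\Sy^n$ of symmetric matrices carries the inner product $\tr(AB)$, with norm $\|\cdot\|$, and $\lambda$ denotes the induced Lebesgue measure on any subspace. Let $L$ be the linear span of $\Sy^n_{++}(\G)$. It has dimension $n+m$, and $\dd K=2^{-m/2}\dd\lambda(K)$ on $L$. We write $A\equiv B$ if $A-B\in L^\perp$, i.e., if $A$ and $B$ agree on the diagonal and on the edges. The function $\detp$ equals $\det$ on positive definite matrices and is zero elsewhere; it is continuous.

Let $U$ be any positive semidefinite matrix. A \emph{completion} of $U$ is a positive semidefinite $S\equiv U$. Fix a completion $S$ of the largest possible rank $r$, and let $V$ be its range. Since the average of two completions is a completion, $V$ contains the range of every completion. Let $P$ be the orthogonal projection onto $V$, let $Q=I_n-P$, and put $\Sy(V)=\{A\in\Sy^n:A=PAP\}$. We decompose $L$ orthogonally as $L_0\oplus L_1\oplus L_2$, where
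\[
L_0=\{K\in L:KP=0\},\qquad L_0\oplus L_1=\{K\in L:PKP=0\},
\]
and set $d_j=\dim L_j$, so that $d_0+d_1+d_2=n+m$.

A \emph{stress} of $U$ is a matrix $\Omega\in L$ with $\Omega U=0$. Every element of $L_0$ is a stress. Conversely, a positive semidefinite stress satisfies $\tr(\Omega S)=\tr(\Omega U)=0$ and hence $\Omega S=0$. It therefore lies in $L_0$ and has rank at most $n-r$.

\begin{theorem}\label{thm:pole}
Let $\delta>2$, $\beta=\frac{\delta-2}2$ and $D\in\Sy^n_{++}$. For every graph $\G$ and every positive semidefinite $U$, the limit
\[
\lim_{\eps\to0}\eps^{\beta(n-r)+d_0+\frac{d_1}2}\,\const_\G(\delta,U+\eps D)
\]
exists and is finite. It is positive if and only if $U$ has a positive semidefinite stress of rank $n-r$.
\end{theorem}

\begin{proof}
For $K=K_0+K_1+K_2$ with $K_j\in L_j$, put
\[
K^{(\eps)}=\eps^{-1}K_0+\eps^{-\frac12}K_1+K_2,\qquad
R_\eps=P+\eps^{\frac12}Q,\qquad
\Phi_\eps(K)=R_\eps K^{(\eps)}R_\eps ,
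\]
and let $E_\eps=R_\eps^{-1}(S+\eps D)R_\eps^{-1}$. Both $\Phi_\eps$ and $E_\eps$ are polynomials in $\eps^{1/2}$, with constant terms
\begin{equation}\label{eq:Phi}
\Phi_0(K)=K_0+(QK_1P+PK_1Q)+PK_2P,\qquad E_0=S+QDQ .
\end{equation}
The matrix $E_0$ is positive definite. The three terms of $\Phi_0(K)$ occupy different blocks with respect to $V\oplus V^\perp$, and by the definition of the $L_j$ each vanishes only if the corresponding $K_j$ does. Hence $\Phi_0$ is injective.

We substitute $K^{(\eps)}$ for $K$ in Equation~\eqref{eq:C}. The Jacobian is $\eps^{-d_0-d_1/2}$. Moreover $\detp(K^{(\eps)})=\eps^{-(n-r)}\detp(\Phi_\eps(K))$ and, as $U\equiv S$, we have $\tr(K^{(\eps)}(U+\eps D))=\tr(\Phi_\eps(K)E_\eps)$. Therefore
\begin{equation}\label{eq:rescaled}
\eps^{\beta(n-r)+d_0+\frac{d_1}2}\,\const_\G(\delta,U+\eps D)
=2^{-\frac m2}\int_L\detp(\Phi_\eps(K))^\beta e^{-\frac12\tr(\Phi_\eps(K)E_\eps)}\dd\lambda(K).
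\end{equation}
For small $\eps$ there is a fixed $c>0$ with $c\|K\|\le\|\Phi_\eps(K)\|\le c^{-1}\|K\|$ and $E_\eps\succeq cI_n$. A positive definite $A$ satisfies $\det A\le\|A\|^n$ and $\tr A\ge\|A\|$, so the integrand is at most $(\|K\|/c)^{n\beta}e^{-c^2\|K\|/2}$. By dominated convergence, the right-hand side of Equation~\eqref{eq:rescaled} tends to its value at $\eps=0$.

This value is positive exactly when some $\Phi_0(K)$ is positive definite. In that case $K_0=Q\Phi_0(K)Q$ is a positive semidefinite stress of rank $n-r$. Conversely, let $\Omega$ be such a stress and let $K_2$ be the component of $I_n$ in $L_2$. Then $\Phi_0(\Omega+K_2)=\Omega+P$ is positive definite.
\end{proof}

The condition on stresses is known in semidefinite programming as strict complementarity. It can fail for non-chordal graphs \cite{Tanigawa}, but the theorem gives an upper bound on the constant in every case.

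Now take $U=XX^\T$, and apply Theorem~\ref{thm:pole} with shape $\delta+N>2$. Using Equation~\eqref{eq:homog} and $m=d_0+d_1+d_2-n$, we find that $\eps^{-a(\G)}p_\eps(X\mid\G)$ has a finite limit, where
\begin{align}
a(\G)&=\frac{n\delta}2+m-\frac{(\delta+N-2)(n-r)}2-d_0-\frac{d_1}2\nonumber\\
&=\frac{r\delta}2+(d_2-r)+\frac{d_1-N(n-r)}2. \label{eq:a}
\end{align}

\section{The exponent for almost all data}

In this section, we bound the last two terms of Equation~\eqref{eq:a} from below. The main step is to show that, for almost all data, linearising the completion problem at $X$ creates no solutions outside $V$. We use three standard facts about semialgebraic sets \cite{vdD}:
\begin{itemize}
\item a set defined by polynomial conditions and quantifiers over real variables is semialgebraic;
\item a semialgebraic set with empty interior has measure zero;
\item the projection of a semialgebraic set onto its image has a semialgebraic section, which is $C^1$ on a dense open subset of the interior of that image.
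\end{itemize}

\begin{lemma}\label{lem:flow}
Fix $\G$. For almost every $X\in\R^{n\times N}$ the following holds, with $Q$ defined from $U=XX^\T$. If $Z\in\R^{n\times N}$ and a positive semidefinite $W$ satisfy
\begin{equation}\label{eq:lin}
ZX^\T+XZ^\T+W\equiv XX^\T,
\end{equation}
then $QZ=0$ and $QW=0$.
\end{lemma}

\begin{proof}
Call $(X,Z,W)$ \emph{bad} if it satisfies the hypothesis but not the conclusion. The conclusion fails exactly when some vector $u$ is annihilated by every completion of $XX^\T$ while $(Z^\T u,Wu)\neq0$. So the bad triples form a semialgebraic set. Suppose that its projection to the $X$-coordinates has positive measure. Then there are a non-empty open set $O$ and $C^1$ maps $Z(\cdot)$ and $W(\cdot)$ such that $(X,Z(X),W(X))$ is bad for all $X\in O$.

Pick $X_0\in O$, and solve $\dot X_t=Z(X_t)$ inside $O$ for small $t\ge0$. By Equation~\eqref{eq:lin},
\[
\frac{\mathrm d}{\mathrm dt}\left(e^{-t}X_tX_t^\T\right)\equiv-e^{-t}W(X_t),
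\]
which integrates to
\[
e^{-t}X_tX_t^\T+\int_0^te^{-\tau}W(X_\tau)\dd\tau\equiv X_0X_0^\T .
\]
The left-hand side is thus a completion of $X_0X_0^\T$. Both of its terms are positive semidefinite, so both have their range in the space $V$ belonging to $X_0$. With $Q$ also belonging to $X_0$, this means that
\[
QX_t=0,\qquad \int_0^te^{-\tau}QW(X_\tau)\dd\tau=0
\]
for all small $t\geq0$. Differentiating at $t=0$ gives $QZ(X_0)=0$ and $QW(X_0)=0$, a contradiction.
\end{proof}

Call $X$ \emph{regular} if any $N$ of its rows are linearly independent and Lemma~\ref{lem:flow} applies to it for every graph on $n$ vertices. Almost every $X$ is regular.

\begin{proposition}\label{prop:dims}
Let $X$ be regular and let $\G$ be any graph.
\begin{enumerate}
\item[(a)] We have $d_1\ge N(n-r)$.
\item[(b)] If $r<n$, then $d_0\ge1$ and $d_2\ge r+\binom N2$.
\item[(c)] The following are equivalent: $\G\in\Rig(X)$; $r=N$; $U$ has a positive semidefinite stress of rank $n-N$. When they hold, $d_1=N(n-N)$ and $d_2=\binom{N+1}2$.
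\end{enumerate}
\end{proposition}

For generic bar frameworks, the equivalence in (c) between universal rigidity and the existence of such a stress is due to Connelly \cite{Con82} and to Gortler and Thurston \cite{GT}. We include a proof of the form we need, since it follows quickly from Lemma~\ref{lem:flow}. The case $r=N$ of (b) corresponds to the absence of a conic at infinity \cite{Con05}.

\begin{proof}
We twice use the following consequence of the separation theorem. Let $A$ be positive semidefinite and let $H$ be a linear space of symmetric matrices. If $A+H$ contains no positive definite matrix, then some non-zero positive semidefinite matrix is orthogonal to both $A$ and $H$.

(a) Since $X=PX$, the map $K\mapsto KX$ sends $L_0\oplus L_1$ into the space $\{Z\in\R^{n\times N}:PZ=0\}$ of dimension $N(n-r)$, and it vanishes on $L_0$. It suffices to show that it is onto. Let $Z$ in this space be orthogonal to the image. Then $ZX^\T+XZ^\T$ is orthogonal to $L_0\oplus L_1=L\cap\Sy(V)^\perp$, so it lies in $L^\perp+\Sy(V)$. Hence
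\[
ZX^\T+XZ^\T+M\equiv0\quad\text{for some }M\in\Sy(V).
\]
For small $t>0$ the matrix $W=S+tM$ is positive semidefinite, and the pair $(tZ,W)$ satisfies Equation~\eqref{eq:lin}. Lemma~\ref{lem:flow} gives $QZ=0$, so $Z=0$.

(b) If $r<n$, then $U+L^\perp$ contains no positive definite matrix. Separation yields a non-zero positive semidefinite stress $\Omega$, so $d_0\ge1$. As $\Omega X=0$, every non-zero row of $\Omega$ is a linear relation among $x_1,\ldots,x_n$ and has at least $N+1$ non-zero entries. By symmetry there are at least $N+1$ non-zero rows. In particular, at least $N$ vertices have degree at least $N$, and we label $N$ of them $v_1,\ldots,v_N$.

Let the columns of $Y\in\R^{n\times r}$ be a basis of $V$ beginning with the columns of $X$, and regard the rows $y_1,\ldots,y_n$ of $Y$ as linear forms on $\R^r$. Any $N$ of these forms are independent. After relabelling the remaining vertices, we may assume that $y_1,\ldots,y_r$ are coordinates on $\R^r$. The number $d_2=\dim\{Y^\T KY:K\in L\}$ is the dimension of the span of the quadratic forms $y_\mu y_\nu$, where $\mu=\nu$ or $\{v_\mu,v_\nu\}$ is an edge.

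We choose $r$ groups of these quadratic forms. For $j\le N$, the forms at the neighbours of $v_j$ span at least $N$ dimensions, so $N-j+1$ of them remain independent on the subspace $y_1=\cdots=y_{j-1}=0$. The $j$-th group consists of their products with $y_j$. For $N<j\le r$, the $j$-th group is $\{y_j^2\}$. On the subspace $y_1=\cdots=y_{j-1}=0$, all the earlier groups vanish and the $j$-th group stays independent. Looking at the last group that occurs in a linear relation shows that all the chosen forms are independent. Thus
\[
d_2\ge\binom{N+1}2+r-N=r+\binom N2 .
\]

(c) As $U$ has rank $N$, the first and third conditions each imply $r=N$. Suppose that $r=N$. The injectivity of $\Phi_0$ gives $d_1\le N(n-N)$ and $d_2\le\binom{N+1}2$, and by (a) and (b) these are equalities. In particular $PLP=\Sy(V)$, so that $\Sy(V)\cap L^\perp=\{0\}$. The difference of two completions lies in this intersection, and so $\G\in\Rig(X)$.

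Finally, suppose that no element of $L_0$ is positive definite on $V^\perp$. Separation within $\Sy(V^\perp)$ gives a non-zero positive semidefinite $M=QMQ$ orthogonal to $L_0$. Since $V$ is now the range of $X$, the space $L_0$ consists of those $K\in L$ that are orthogonal to all matrices of the form $ZX^\T+XZ^\T$. Hence $ZX^\T+XZ^\T+M\equiv0$ for some $Z$. Then $W=U+M$ satisfies Equation~\eqref{eq:lin} while $QW=M\neq0$, contradicting Lemma~\ref{lem:flow}.
\end{proof}

In summary, Equation~\eqref{eq:a}, Theorem~\ref{thm:pole} and Proposition~\ref{prop:dims} give, for regular $X$,
\begin{equation}\label{eq:three}
\begin{aligned}
p_\eps(X\mid\G)&\sim c_\G\,\eps^{a_0+m}&&\text{if }r=n,\\
p_\eps(X\mid\G)&=O\big(\eps^{a_*+(r-N)\delta/2}\big)&&\text{if }N<r<n,\\
p_\eps(X\mid\G)&\sim c_\G\,\eps^{a_*}&&\text{if }r=N,\text{ i.e., if }\G\in\Rig(X),
\end{aligned}
\end{equation}
with constants $c_\G>0$. Here we have used $a_*=\frac{N\delta}2+\binom N2$. In the first case $d_0=d_1=0$, and the zero matrix is the stress required by Theorem~\ref{thm:pole}.

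\section{The exponents determine the limiting posterior}

We now prove Theorem~\ref{thm:main}. The posterior probability of $\G$ is proportional to $p(\G)p_\eps(X\mid\G)$, and there are finitely many graphs. The empty graph has $r=n$, as the diagonal part of $U$ is a completion, so its exponent is $a_0$. The set $\Rig(X)$ contains the complete graph, and all its members have exponent $a_*$. By Equation~\eqref{eq:three}, every other graph has marginal likelihood $O(\eps^{a_0+1})$ or $O(\eps^{a_*+\delta/2})$. This proves the convergence, the three statements about the support, and the upper bounds in the rates.

For the lower bounds, we need both of these last two orders to be attained. A graph with one edge has $r=n$, because any two rows of $X$ are independent, so its exponent is $a_0+1$. Next, take a complete graph on $n-1\ge N$ vertices together with an isolated vertex. The marginal likelihood factorises over connected components, and the isolated vertex contributes the exponent $\delta/2$. For the complete graph $\mathcal K_j$, the constant $\const_{\mathcal K_j}(\delta,D)$ is proportional to $\det(D)^{-(\delta+j-1)/2}$. For $j\ge N$ its exponent is therefore
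\[
\frac{j(\delta+j-1)}2-\frac{(j-N)(\delta+N+j-1)}2=a_* ,
\]
and the total is $a_*+\delta/2$, as required.

It remains to find the weights. Let $\G\in\Rig(X)$, put $k=n-N$, and use an orthonormal basis adapted to $V\oplus V^\perp$, so that a stress becomes a $k$ by $k$ matrix. By Proposition~\ref{prop:dims}(c),
\begin{equation}\label{eq:limitspace}
\Phi_0(L)=\left\{\begin{pmatrix}A&B^\T\\B&\Omega\end{pmatrix}:A\in\Sy^N,\ B\in\R^{k\times N},\ \Omega\in L_0\right\},
\end{equation}
and on this space $\dd\lambda=2^{(\binom N2+Nk)/2}\dd A\dd B\dd\lambda(\Omega)$. Let $E\in\Sy^N_{++}$ and $\beta>0$. Shifting $A$ by $B^\T\Omega^{-1}B$ leaves a Wishart integral in $A$ and a Gaussian integral in $B$, so that
\begin{equation}\label{eq:block}
\iint\detp\begin{pmatrix}A&B^\T\\B&\Omega\end{pmatrix}^{\beta}e^{-\frac{\tr(AE)}2}\dd A\dd B
=\frac{(2\pi)^{\frac{Nk}2}\,\const_{\mathcal K_N}(2\beta+2,E)}{\det(E)^{\frac k2}}\,\detp(\Omega)^{\beta+\frac N2}.
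\end{equation}
Both sides vanish if $\Omega$ is not positive definite.

We apply this to Equation~\eqref{eq:rescaled} at $\eps=0$, with $\beta=\frac{\delta+N-2}2$ and with $E$ the restriction of $U$ to $V$. The fraction in Equation~\eqref{eq:block} is the same for all $\G\in\Rig(X)$. Writing $\Delta_\G$ for the product of the singular values of the linear map $\Phi_0$ in Equation~\eqref{eq:Phi}, we find that $c_\G$ is proportional to
\begin{equation}\label{eq:w}
w_\G=\frac{1}{2^{\frac m2}\,\Delta_\G\,\const_\G(\delta,D)}\int_{L_0}\detp\big(\Omega|_{V^\perp}\big)^{\frac\delta2+N-1}e^{-\frac{\tr(\Omega D)}2}\dd\lambda(\Omega).
\end{equation}
This is again an integral of Wishart type, now over the positive semidefinite stresses of the data. The proof of Theorem~\ref{thm:main} is complete. \qed

\section{The selected graphs}

As an illustration, take $N=2$. Write $x_\mu=t_\mu(q_\mu,1)$, label the variables so that $q_1<\cdots<q_n$, and let $\G$ be the cycle $v_1v_2\cdots v_nv_1$. This stretched cycle is a standard example in rigidity theory \cite{CGT}. By the Cauchy--Schwarz inequality, the quadratic form
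\[
\sum_{\mu=1}^{n-1}\frac{(z_{\mu+1}-z_\mu)^2}{q_{\mu+1}-q_\mu}-\frac{(z_n-z_1)^2}{q_n-q_1}
\]
is non-negative, and vanishes exactly when $z_\mu$ is an affine function of $q_\mu$. Replacing $z_\mu$ by $z_\mu/t_\mu$ turns it into a positive semidefinite stress of rank $n-2$. Every completion is then of the form $XHX^\T$ with $H\in\Sy^2$, and the $2$ by $2$ block at any one edge forces $H=I_2$. Hence $\G\in\Rig(X)$. After a rotation of $\R^2$, this argument applies whenever the rows are pairwise independent.

The cycle has exponent $\delta+1$. Deleting an edge leaves a path, which has no non-zero stress, since each vertex with a non-zero row would need two neighbours with non-zero rows. The path therefore has $r=n$ and exponent $\frac{n\delta}2+n-1$. So the Bayes factor for this one edge diverges like $\eps^{-(n-2)(\delta+2)/2}$. This happens whatever model generated the data, since the cycle is obtained just by sorting the ratios of the two observations.

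For general $N$, recall that a configuration of points is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$. A graph is \emph{generically globally rigid} in $\R^{N-1}$ if every generic configuration in $\R^{N-1}$ is determined in that space, up to congruence, by its edge lengths.

\begin{corollary}\label{cor:graphs}
Let $2\le N<n$, and put $m(s)=(N-1)s+\binom N2+1$.
\begin{enumerate}
\item[(a)] A graph belongs to $\Rig(X)$ for a set of data of positive measure if and only if it is generically globally rigid in $\R^{N-1}$.
\item[(b)] For almost every $X$, the least number of edges of a graph in $\Rig(X)$ is $m(n-N)$.
\item[(c)] Let $a_0>a_*$ and $s_*=\lfloor N(N-1)/\delta\rfloor+1$. For almost every $X$, the least number of edges of a graph whose Bayes factor against the empty graph is unbounded as $\eps\to0$ is $m(s_*)$.
\end{enumerate}
\end{corollary}

\begin{proof}
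(a) As in \cite[Section~3.1]{BDGNST}, write $x_\mu=t_\mu(q_\mu,1)$ with $q_\mu\in\R^{N-1}$, and let $T=\diag(t_1,\ldots,t_n)$. Then $\Omega\mapsto T\Omega T$ identifies the stresses of $U$ with the equilibrium stress matrices of the bar framework $(\G,q)$, preserving rank and signature. Connelly \cite{Con05} proved that if one generic $q$ has a stress matrix of rank $n-N$, then $\G$ is generically globally rigid. Conversely, Connelly, Gortler and Theran \cite[Theorem~2.10]{CGT} proved that for such a graph on $n\ge N+1$ vertices, every $q$ in some non-empty open set has a positive semidefinite stress matrix of rank $n-N$. Almost every $X$ is regular and gives a generic $q$, so the claim follows from Proposition~\ref{prop:dims}(c).

(b) and (c). If $r<n$, then Proposition~\ref{prop:dims} gives
\[
m=d_0+d_1+d_2-n\ge1+N(n-r)+r+\binom N2-n=m(n-r).
\]
This is the lower bound in (b). In (c), an unbounded Bayes factor requires $r<n$ and $a_*+(r-N)\frac\delta2<a_0$, by Equation~\eqref{eq:three}. The latter says that $n-r\ge s_*$, which gives the lower bound.

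For the upper bounds, let $1\le s\le n-N$ and consider the first $N+s$ variables. Join $v_1,\ldots,v_{N-2}$ to each other and to the remaining $s+2$ vertices. Project the rows of those $s+2$ vertices onto the plane orthogonal to $x_1,\ldots,x_{N-2}$. The projections are pairwise independent, and we add their stretched cycle to the graph. The number of edges is
\[
\binom{N-2}2+(N-1)(s+2)=m(s).
\]
The first $N-2$ rows and columns of any completion are prescribed. The corresponding Schur complement is a completion, for the cycle, of the Gram matrix of the projections, and so it is unique. Hence this graph is rigid for the first $N+s$ variables. Taking $s=n-N$ proves (b).

If $a_0>a_*$, then $s_*\le n-N$. Take $s=s_*$ and leave the other vertices isolated. For almost every $X$ the first $N+s_*$ rows are regular, and the exponent is then
\[
a_*+(n-N-s_*)\frac\delta2=a_0+\binom N2-\frac{s_*\delta}2<a_0. \qedhere
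\]
\end{proof}

For example, with $\delta=3$, $N=10$ and $n\ge41$, the sparsest graph that overwhelms the empty graph has $325$ edges.

\section{Roverato's formula at singular matrices}

The \emph{PD-completion} $D^\G$ of $D\in\Sy^n_{++}$ is the unique positive definite $\Sigma\equiv D$ with $\Sigma^{-1}\in L$ \cite{Grone}. Its inverse maximises $\log\det K-\tr(KD)$ over $\Sy^n_{++}(\G)$. The \emph{Isserlis matrix} $\Iss_\G(\Sigma)$ is indexed by the diagonal positions and edges $(\mu,\nu)$ with $\mu\le\nu$, and has entries $\sigma_{\mu\mu'}\sigma_{\nu\nu'}+\sigma_{\mu\nu'}\sigma_{\mu'\nu}$. Following \cite{Roverato,WMK2}, define $h_\G$ by
\begin{equation}\label{eq:h}
\const_\G(\delta,D)=2^{\frac n2}\det(\Iss_\G(D^\G))^{-\frac12}\det(D^\G)^{-\frac{\delta-2}2}\,h_\G(\delta,D)^{-1}.
\end{equation}
Roverato's conjecture was that $h_\G(\delta,D)^{-1}=\const_\G(\delta,I_n)$ for all $D$.

Let $\delta>2$ and $\beta=\frac{\delta-2}2$. A change of variables, detailed in Appendix~\ref{app}, shows that
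\begin{equation}\label{eq:hint}
h_\G(\delta,D)^{-1}=2^{-\frac m2}\int_{MLM^\T}\detp(F)^\beta e^{-\frac{\tr F}2}\dd\lambda(F)
\end{equation}
for any square matrix $M$ with $M^\T M=D^\G$. The integrand is continuous and at most $\|F\|^{n\beta}e^{-\|F\|/2}$, so the integral depends continuously on the subspace $MLM^\T$. It is positive on the compact set of $(n+m)$-dimensional subspaces that contain $I_n$, and $MLM^\T$ belongs to this set. Hence $h_\G(\delta,\cdot)$ lies between two positive constants, and Roverato's formula has the correct order of magnitude near every singular matrix.

For the sparsest rigid graphs, the independence of $D$ that Roverato conjectured does hold in the limit, with a constant which does not even depend on the graph.

\begin{proposition}\label{prop:rov}
Let $X$ be regular, let $k=n-N$, and let $\G\in\Rig(X)$ have $m(k)$ edges. For $\delta>2$ and every $D\in\Sy^n_{++}$,
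\[
\lim_{\eps\to0}h_\G(\delta,U+\eps D)^{-1}
=2^{\frac{k-1}2}k^{\frac12}(2\pi)^{\frac{Nk}2}\,\const_{\mathcal K_N}(\delta,I_N)\,\Gamma(b)\left(\frac2k\right)^{b},
\qquad b=\frac{k(\delta+N-2)}2+1 .
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:dims}(c) and the number of edges, $d_0=1$. So $L_0$ is spanned by one stress $\Omega$, which we take to be positive definite on $V^\perp$. In the notation of Section~\ref{sec:pole}, the matrix
\[
F_\eps=R_\eps\big((U+\eps D)^\G\big)^{-1}R_\eps
\]
is the unique positive definite critical point of the strictly concave function $\log\det F-\tr(FE_\eps)$ on $\Phi_\eps(L)$. At $\eps=0$, Equation~\eqref{eq:limitspace} shows that this function has the critical point
\[
F_0=\diag\left((U|_V)^{-1},\ \frac{k}{\tr(\Omega D)}\,\Omega|_{V^\perp}\right),
\]
because $F_0^{-1}-E_0$ is orthogonal to $\Phi_0(L)$. The Hessian there is negative definite. Applying the implicit function theorem on $L$, with parameter $\eps^{1/2}$, gives $F_\eps\to F_0$.

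We now take $M=F_\eps^{-1/2}R_\eps$ in Equation~\eqref{eq:hint}. The subspace $MLM^\T=F_\eps^{-1/2}\Phi_\eps(L)F_\eps^{-1/2}$ converges to
\[
\left\{\begin{pmatrix}A&B^\T\\B&tI_k\end{pmatrix}:A\in\Sy^N,\ B\in\R^{k\times N},\ t\in\R\right\}.
\]
Since $\binom N2+Nk=m+k-1$, the measure on this space is $\dd\lambda=2^{(m+k-1)/2}k^{1/2}\dd A\dd B\dd t$. After Equation~\eqref{eq:block} with $E=I_N$, the remaining integral is $\int_0^\infty t^{b-1}e^{-kt/2}\dd t=\Gamma(b)(2/k)^b$.
\end{proof}

For $k=1$ the graph is complete and the limit equals $\const_{\mathcal K_n}(\delta,I_n)$, as it must. For the cycle of length $4$, where $N=k=2$, the duplication formula turns the limit into
\[
2^{2\delta+4}\pi^2\,\Gamma\left(\frac\delta2\right)\Gamma\left(\frac{\delta+1}2\right)^2\Gamma\left(\frac{\delta+2}2\right).
\]
This exceeds the value of $\const_\G(\delta,I_4)$ in \cite{ULR,WMK2} by the factor $\Gamma(\frac{\delta+1}2)\Gamma(\frac{\delta+3}2)/\Gamma(\frac{\delta+2}2)^2$, which is $32/(9\pi)$ for $\delta=3$.

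\section{Conclusions}

Under a vague $\G$-Wishart prior, each edge is penalised by a factor of order $\eps$ for as long as the scatter matrix has a positive definite completion. Once the graph makes the data universally rigid, the exponent no longer depends on the number of edges, or even on the number of variables. We showed that for almost all data no graph between these two extremes can be selected. The comparison of $n\delta$ with $N(\delta+N-1)$ therefore decides the limit, and when the paradox reverses, the graphs that can be selected are the generically globally rigid ones in dimension $N-1$.

Two questions remain. First, for the graphs with $N<r<n$, the exponent in Equation~\eqref{eq:a} is exact only when there is a positive semidefinite stress of rank $n-r$, and Theorem~\ref{thm:main} needed just the upper bound. We do not know whether such a stress exists for every graph and almost all data. This amounts to asking whether generic frameworks have singularity degree at most one; see \cite{WW} for related bounds. Second, our results are limits for fixed $n$, $N$ and $X$. Bounds that are uniform in these would show how small $\eps$ has to be for the reversal to affect a given analysis.

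\appendix

\section{Roverato's function as an integral over a subspace}\label{app}

Let $\Sigma=D^\G=M^\T M$, and substitute $F=MKM^\T$ in Equation~\eqref{eq:C}. Then $\det F=\det\Sigma\det K$ and $\tr F=\tr(K\Sigma)=\tr(KD)$. The measure $\dd K$ refers to the basis of $L$ formed by the matrices $e_\mu e_\mu^\T$ for the vertices and $e_\mu e_\nu^\T+e_\nu e_\mu^\T$ for the edges. The images of two basis elements $K$ and $K'$ have inner product $\tr(\Sigma K\Sigma K')$. Their Gram matrix is therefore
\[
2\,J\Iss_\G(\Sigma)\,J,\qquad J=\diag\left(\tfrac12I_n,\,I_m\right),
\]
and so $\dd\lambda(F)=2^{\frac{m-n}2}\det(\Iss_\G(\Sigma))^{\frac12}\dd K$. This gives
\[
\const_\G(\delta,D)=2^{\frac{n-m}2}\det(\Iss_\G(\Sigma))^{-\frac12}\det(\Sigma)^{-\beta}\int_{MLM^\T}\detp(F)^\beta e^{-\frac{\tr F}2}\dd\lambda(F).
\]
Comparing with Equation~\eqref{eq:h} yields Equation~\eqref{eq:hint}. The subspace contains $I_n=M\Sigma^{-1}M^\T$, since $\Sigma^{-1}\in L$.

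\end{document}
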